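# VALIDITY OF THE FIRST-ORDER APPROACH FOR PIECEWISE LINEAR AND OTHER SPLINE CONTRACTUAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the first-order approach to the principal-agent model remains valid when the contract is required to be a spline. The principal is risk neutral, the agent is strictly risk averse with separable utility, and the output density is positive on a compact interval. We assume the monotone likelihood ratio condition and the convexity of the distribution function condition. For each utility function, we prove that the approach is valid for all such data in exactly three cases: step functions, affine functions, and continuous piecewise linear functions whose nodes are all free. In the last case, every Karush-Kuhn-Tucker point with interior wages and action is incentive compatible. Every other spline class has a counterexample with polynomial density and cost. For continuous piecewise linear contracts on any prescribed mesh with at least two pieces, the data can be chosen so that the single-level program predicts almost all of the first-best gain while the bilevel program yields almost none.

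*Key words and phrases.* Principal-agent model, first-order approach, piecewise linear contractual function, free nodes, bilevel programming.

## 1. Introduction

This paper concerns the principal-agent model with hidden action of Mirrlees [1]. The principal chooses a wage schedule, and the agent responds with an action that maximizes his own expected utility. The first-order approach (FOA) turns this bilevel program into a single-level one by keeping only the agent's first-order condition.

Rogerson [2] justified FOA under the monotone likelihood ratio condition (MLRC) and the convexity of the distribution function condition (CDFC). Other sufficient conditions were found by Jewitt [3], Conlon [4] and, under limited liability, Azevedo and Wolff [5]. In these results the wage at each output is a separate variable, and the shape of the contract is deduced from a pointwise optimality condition. Ke and Ryan [6] gave a solution method that does not need FOA. Armstrong, Larcker and Su [7] computed contracts consisting of salary, stock and options directly from the bilevel program.

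Zhu, Yu and Yang [8] proposed to use continuous piecewise linear contracts with prescribed nodes. They invoke MLRC and CDFC to obtain the single-level program, restrict it to such contracts, and solve its Karush-Kuhn-Tucker (KKT) system by a homotopy method. The restricted program is treated as equivalent to the restricted bilevel program. However, the pointwise optimality condition is lost under the restriction, so Rogerson's theorem does not apply. It is natural to ask whether its conclusion survives. To our knowledge, this question has not been studied.

We answer it for splines of every degree and smoothness, with any combination of prescribed and free nodes. The table shows when MLRC and CDFC guarantee that the two programs have the same value, under the standing conditions of Section 2. Its columns refer to classes with at least one interior node. With no interior node, the guarantee holds exactly in degrees 0 and 1.

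| Contracts | All nodes free | Some node prescribed |
|---|---|---|
| Piecewise constant | yes | yes |
| Continuous piecewise linear | **yes** | **no** |
| Piecewise linear, jumps allowed | no | no |
| Degree at most $k$, for any $k\ge2$ | no | no |

The case of step functions is essentially Rogerson's discrete theorem, and the affine case is elementary. We believe the other entries are new. For the class used in [8], we also show that the relative error can be arbitrarily large, and that it can be repaired by moving the nodes.

Section 2 defines the two programs and the spline classes. Section 3 proves the positive results, including the result on KKT points. Section 4 constructs the counterexamples, and Section 5 concludes.

## 2. The model

### 2.1. The principal-agent model and its relaxation

The output $x$ and the action $a$ lie in $[0,1]$. Output has density $f(x,a)$ and distribution function $F(x,a)$, and $E_a$ denotes the corresponding expectation. Wages lie in a nondegenerate interval $I$. We assume the following throughout.

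**(A1)** The utility $v$ is continuous on $I$. In the interior of $I$ it is $C^2$, with $v'>0$ and $v''<0$.

**(A2)** The cost $c$ is $C^2$, with $c'>0$ and $c''\ge0$. The functions $f,f_a,f_{aa}$ are continuous on $[0,1]^2$, and $f>0$.

**(A3)** The ratio $f_a/f$ is nondecreasing in $x$ (MLRC), and $F_{aa}\ge0$ (CDFC).

A *contract* is a measurable function $s$ with values in a compact subinterval of $I$. Functions equal almost everywhere are identified. The expected utilities of the principal and the agent are
$$U(s,a)=E_a[x-s(x)],\qquad V(s,a)=E_a[v(s(x))]-c(a).$$
For a class $K$ of functions and a reservation utility $V_0$, the bilevel program is
$$P=\sup\{U(s,a):\ V(s,a)\ge V_0,\ \ V(s,a)\ge V(s,\hat a)\ \text{for all }\hat a\}. \tag{1}$$
Its first-order relaxation is
$$R=\sup\{U(s,a):\ V(s,a)\ge V_0,\ \ V_a(s,a)(\hat a-a)\le0\ \text{for all }\hat a\}. \tag{2}$$
Both suprema are over actions $a$ and contracts $s\in K$. Clearly $R\ge P$. At an interior action, the last constraint of (2) is the equation $V_a=0$ used in [8]. A pair satisfying the last constraint of (1) is called *incentive compatible*.

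We need the following standard fact; see [2].

**Lemma 2.1.** *If $s$ is nondecreasing, then $V(s,\cdot)$ is concave. If $s$ is nonincreasing, then $V_a(s,a)<0$ for all $a$.*

*Proof.* For monotone $u=v\circ s$, integration by parts gives $E_au=u(1)-\int F(x,a)\,du(x)$. CDFC gives the first assertion. MLRC and $\int f_a\,dx=0$ imply $F_a\le0$, which together with $c'>0$ gives the second. ∎

### 2.2. Spline contractual functions

Let $k\ge0$, $-1\le r\le k-1$ and $n\ge0$ be integers, and let $T\subset(0,1)$ be a finite set of prescribed nodes. The class $S(k,r;T,n)$ consists of the functions $s\in C^r[0,1]$ that are polynomials of degree at most $k$ on each component of $(0,1)\setminus(T\cup T')$, for some set $T'$ of at most $n$ free nodes. The set $T'$ may depend on $s$. For $r=-1$, no continuity is required.

The contracts of [8] form the class $S(1,0;T,0)$. We distinguish three types of classes:

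**(a)** step functions: $k=0$;

**(b)** affine functions: $k=1$, $T=\emptyset$, $n=0$;

**(c)** continuous piecewise linear functions with free nodes: $k=1$, $r=0$, $T=\emptyset$.

## 3. Validity for step functions and free nodes

We apply Myerson's ironing construction [9] to the agent's utility. A related rearrangement argument for moral hazard appears in Carlier and Dana [10]. The point needed here is that ironing does not increase the number of linear pieces.

**Lemma 3.1.** *Let $K$ be of type (a), (b) or (c), let $s\in K$ be a contract, and fix $a$. There is a nondecreasing contract $\bar s\in K$ with*
$$V(\bar s,a)=V(s,a),\qquad V_a(\bar s,a)\ge V_a(s,a),\qquad E_a\bar s\le E_as.$$
*The last inequality is strict unless $s$ is nondecreasing.*

*Proof.* Write $F=F(\cdot,a)$, $\ell=f_a/f$ and $u=v\circ s$. Define $H$ on $[0,1]$ by $H(F(x))=\int_0^xuf$. Let $\hat H$ be its greatest convex minorant, which agrees with $H$ at $0$ and $1$. Put
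$$\bar u=\hat H'\circ F,\qquad \bar s=v^{-1}\circ\bar u,\qquad O=\{x:\hat H(F(x))<H(F(x))\}.$$
The function $\bar u$ is nondecreasing. It equals $u$ almost everywhere outside the open set $O$. On each component of $O$, it equals the $f$-weighted mean of $u$ over that component. Hence $\bar s$ is a contract, $E_a\bar u=E_au$, and Jensen's inequality gives $E_a\bar s\le E_as$. If $s$ is not nondecreasing, then $O\ne\emptyset$ and $u$ is nonconstant on each component, so the inequality is strict. By MLRC,
$$\int(\bar u-u)f_a\,dx=\int(H-\hat H)(F(x))\,d\ell(x)\ge0.$$

It remains to prove $\bar s\in K$. In type (a), $H$ is piecewise affine and the vertices of $\hat H$ are among those of $H$. Thus $\bar s$ is a step function whose nodes are among those of $s$.

In types (b) and (c), $H$ is $C^1$. At an interior contact point, every subgradient of $\hat H$ equals $H'$, and near any other interior point $\hat H$ is affine. So the convex function $\hat H$ is differentiable on $(0,1)$, hence $C^1$ there, and $\bar s$ is continuous.

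Suppose $s$ has $m$ maximal affine pieces, of which $d$ have negative slope. The interior of each of these $d$ pieces lies in $O$, because $H$ is strictly concave on the corresponding interval and cannot have a supporting line from below there. Conversely, each component of $O$ meets, and hence contains, the interior of such a piece. Otherwise $H$ would be convex on the corresponding interval and could not lie above its chord. Therefore $O$ has at most $d$ components.

None of these components is contained in one of the other $m-d$ pieces. Each of those pieces therefore meets the complement of $O$ in an interval, possibly empty or degenerate. Hence $\bar s$ has at most $d+(m-d)=m$ affine pieces. ∎

**Theorem 3.2.** *Let $K$ be of type (a), (b) or (c). For each feasible point $(s,a)$ of (2), there is a nondecreasing $\tilde s\in K$ such that $(\tilde s,a)$ is feasible for (1) and $U(\tilde s,a)\ge U(s,a)$. The inequality is strict unless $s$ is nondecreasing. Consequently $P=R$, and the two programs have the same optimal solutions.*

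*Proof.* Take $\bar s$ from Lemma 3.1 and put $y=v^{-1}(E_av(\bar s))\le E_a\bar s$. For $t\in[0,1]$, the contract $s_t=t\bar s+(1-t)y$ is nondecreasing and belongs to $K$. It satisfies $E_as_t\le E_a\bar s$ and, by concavity of $v$, $V(s_t,a)\ge V_0$.

We have $V_a(s_0,a)=-c'(a)<0$. If $a=0$, take $\tilde s=s_0$. If $a>0$, then $V_a(s_1,a)\ge V_a(s,a)\ge0$, so we can take $\tilde s=s_t$ with $V_a(s_t,a)=0$. In both cases Lemma 2.1 shows that $(\tilde s,a)$ is incentive compatible. This proves the first two assertions and $P=R$.

An optimal contract of (2) must now be nondecreasing, so it is incentive compatible by Lemma 2.1. An optimal solution of (1) solves (2) because $P=R$. ∎

A numerical method usually returns only a KKT point. With free nodes, this already suffices for incentive compatibility. Write
$$s(x)=\alpha+\beta x+\sum_{i=1}^{m-1}\beta_i(x-t_i)_+, \tag{3}$$
where all $2m$ parameters are real variables. The first step of the next proof is a familiar orthogonality argument from free-node approximation; see [11].

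**Theorem 3.3.** *Let the contract (3) take values in the interior of $I$, and let $V_a(s,a)=0$. Suppose that, for some real $\lambda$ and $\mu$, the derivatives of $U+\lambda V+\mu V_a$ with respect to $\alpha,\beta,\beta_i,t_i$ all vanish. Then $s$ is nondecreasing and $(s,a)$ is incentive compatible.*

*Proof.* Put $g=\lambda+\mu f_a/f-1/v'(s)$, and use the positive weight $v'(s)f$. Stationarity says that $g$ is orthogonal to
$$1,\qquad x,\qquad (x-t_i)_+,\qquad \beta_i\mathbf 1_{\{x>t_i\}}.$$
Every point where the slope of $s$ changes equals some $t_i$ with $\beta_i\ne0$. Hence, on each maximal affine piece of $s$, the function $g$ is orthogonal to every affine function. So $g$ is not strictly monotone on any piece, since otherwise some affine function would have the same sign as $g$ there.

If $\mu<0$, then $g$ is strictly decreasing on any piece of positive slope. There is thus no such piece, and Lemma 2.1 gives $V_a<0$, a contradiction. Hence $\mu\ge0$. Now $g$ is strictly increasing on any piece of negative slope, so there is no such piece. Lemma 2.1 completes the proof. ∎

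**Remark 1.** When wages are interior and $V_a=0$, the gradients of $V$ and $V_a$ with respect to $(\alpha,\beta)$ are linearly independent. Indeed, a vanishing combination makes the monotone function $\lambda+\mu f_a/f$ orthogonal to $1$ and $x$, and hence zero. But $f_a/f$ is nonconstant, because $V_a=0$ and $c'>0$. Thus every local solution with interior wages and action is a KKT point, whether the nodes are free or prescribed.

**Remark 2.** Theorem 3.2 also repairs any feasible point of (2) among continuous piecewise linear contracts on prescribed nodes. It gives an incentive compatible contract with the same action, no more pieces and no smaller profit, though possibly with different nodes. The four contracts printed in [8] have positive slopes, so by Lemma 2.1 they need no repair.

## 4. Counterexamples for the remaining classes

### 4.1. A family of problems with small stakes

We call $(f,c)$ *strict polynomial data* if both are polynomials satisfying (A2) and (A3), and moreover $c''>0$, $\partial_x(f_a/f)>0$, and $F_{aa}>0$ on $(0,1)^2$.

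Fix $v$. Translate wages and apply an increasing affine map to $v$, absorbing the latter into $c$ and $V_0$. We may then assume that $0$ is interior to $I$, $v(0)=0$ and $v'(0)=1$. As in the small-risk analysis of Pratt [12], we use the convex function $D(t)=t-v(t)$. For some $\gamma,\gamma_0>0$,
$$D(t)=\gamma t^2+o(t^2)\quad(t\to0),\qquad D(t)\ge\gamma_0\min\{t^2,|t|\}\quad(t\in I). \tag{4}$$

Let $f_0$ be a positive polynomial density. Write $\langle g,h\rangle=\int ghf_0\,dx$, with norm $\|\cdot\|$. Let $\omega(x,a)$ and $\kappa(a)$ satisfy the following conditions.

**(B1)** $f_0\omega$ is a polynomial, $\omega(\cdot,0)=0$, and $\langle\omega(\cdot,a),1\rangle=0$.

**(B2)** $\omega_{ax}>0$ on $[0,1]^2$, and $\int_0^x\omega_{aa}f_0>0$ for $x,a\in(0,1)$.

**(B3)** $\kappa$ is a polynomial with $\kappa(0)=0$, and $\kappa',\kappa''>0$ on $[0,1]$.

For small $\tau>0$, put
$$f=f_0(1+\tau^2\omega),\qquad c=\tau^3\kappa. \tag{5}$$
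These are strict polynomial data, since $\partial_x(f_a/f)=\tau^2\omega_{ax}+O(\tau^4)$.

For a contract $s=\tau\sigma$, define
$$Q=Q_\tau(\sigma)=\tau^{-2}E_0D(\tau\sigma),\qquad B(a)=\langle x,\omega(\cdot,a)\rangle,$$
$$W_0=E_0x-V_0,\qquad G=\tau^{-2}\big(U(s,a)-W_0\big).$$
Substituting $v(s)=s-D(s)$ gives
$$G=B(a)-\tau\kappa(a)-(1+O(\tau^2))Q-\tau^{-2}\big(V(s,a)-V_0\big), \tag{6}$$
$$\tau^{-3}\big(V(s,a)-V(s,0)\big)=\langle\sigma,\omega(\cdot,a)\rangle-\kappa(a)+O(a\tau Q), \tag{7}$$
$$\tau^{-3}V_a(s,a)=\langle\sigma,\omega_a(\cdot,a)\rangle-\kappa'(a)+O(\tau Q). \tag{8}$$
The implied constants depend only on $\omega$. By (4), for $L>0$ and $\tau\le1$,
$$E_0\big[|\sigma|\mathbf 1_{\{|\sigma|>L\}}\big]\le\frac{Q}{\gamma_0\min\{L,1/\tau\}},\qquad E_0|\sigma|\le1+\frac Q{\gamma_0}. \tag{9}$$

### 4.2. Failure in every remaining class

Let $K=S(k,r;T,n)$, and let $\bar K$ be its closure under convergence in measure. Both sets are invariant under scaling and under addition of constants.

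**Lemma 4.1.** *Every $L^1$-bounded sequence in $K$ has a subsequence converging almost everywhere. Moreover, $\bar K\subset S(k,-1;T,n)$.*

*Proof.* Consider a sequence in $K$ that is bounded in $L^1$ or converges in measure. Pass to a subsequence along which the free nodes converge, with limit set $T'$. On each compact subinterval of a component of $(0,1)\setminus(T\cup T')$, the terms are eventually polynomials of degree at most $k$. Under either hypothesis their coefficients are bounded, by finite dimensionality. A further subsequence converges pointwise to a polynomial on each component. ∎

**Lemma 4.2.** *Suppose $K$ is not of type (a), (b) or (c). There are a positive polynomial density $f_0$, a polynomial $\ell$ with $\ell'>0$ on $[0,1]$ and $\langle\ell,1\rangle=0$, and $\sigma_0\in K$ with $\langle\sigma_0,\ell\rangle=1$, such that no nondecreasing $\sigma\in\bar K$ satisfies*
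$$\langle\sigma,\ell\rangle\ge1,\qquad\|\sigma\|\le\|\sigma_0\|. \tag{10}$$

*Proof.* We first construct $s_0\in K$ and a set $Z$ such that $s_0$ is nondecreasing on $\{0\}\cup Z$ and the following holds.

$(*)$ No nondecreasing $\sigma\in\bar K$ satisfies both $\sigma=s_0$ on $Z$ and $\sigma\ge s_0(0)$ on $(0,1)$.

**Case 1: $k\ge2$.** Choose $z>0$ with $e=2z<\min(T\cup\{1\})$, and distinct $t_1,\dots,t_n\in(e,1)\setminus T$. Put
$$s_0=(x-z)^2+\sum_i(x-t_i)_+^k,\qquad Z=[e,1].$$

**Case 2: $k=1$, $T\ne\emptyset$.** Let $z=\min T$. Choose $e\in(z,1)$ with $(z,e]\cap T=\emptyset$, and distinct $t_1,\dots,t_n\in(e,1)\setminus T$. Put
$$s_0=\frac{e-z}{z}(z-x)_++(x-z)_++\sum_i(x-t_i)_+,\qquad Z=[e,1].$$

In both cases $s_0(0)=s_0(e)$. If $\sigma\in\bar K$ equals $s_0$ on $Z$, then by Lemma 4.1 the points $t_i$ use up all its free nodes. So $\sigma$ is a single polynomial on $(z,e')$ for some $e'>e$. Hence $\sigma=s_0<s_0(0)$ on $(z,e)$, which proves $(*)$.

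**Case 3: $k=1$, $r=-1$, $T=\emptyset$, $n\ge1$.** Choose distinct $t_1,\dots,t_{n-1}\in(\frac12,1)$. Put
$$s_0=x-\tfrac14\mathbf 1_{\{x>3/8\}}+\sum_i(x-t_i)_+,\qquad Z=[0,\tfrac14]\cup[\tfrac12,1].$$
If $\sigma\in\bar K$ equals $s_0$ on $Z$, it has just one node besides the $t_i$. At that node it passes from $x$ to $x-\frac14$, so it is not nondecreasing. This proves $(*)$. The three cases are exhaustive.

Now let $\ell_0(x)=\max\{s_0(y):y\in\{0\}\cup Z,\ y\le x\}$. This function is continuous and nondecreasing, and it equals $s_0$ on $\{0\}\cup Z$. For $\delta\in(0,1)$, choose a polynomial $w_\delta$ with
$$w_\delta>g_\delta:=\delta^{-1}\mathbf 1_{[0,\delta]}+\mathbf 1_Z\ \text{ on }[0,1],\qquad\int(w_\delta-g_\delta)\le\delta.$$
Since $s_0$ is continuous at $0$, we have $\int(s_0-\ell_0)^2w_\delta\to0$ as $\delta\to0$.

Suppose that nondecreasing $\sigma_\delta\in\bar K$ also satisfied $\int(\sigma_\delta-\ell_0)^2w_\delta\to0$. Their means on $[0,\delta]$ would tend to $s_0(0)$, and they would tend to $s_0$ in $L^2(Z)$. By monotonicity, at each $x\in(0,1)$ they would be bounded above, with $\liminf\sigma_\delta(x)\ge s_0(0)$. Helly's selection theorem would then give a nondecreasing limit in $\bar K$, contradicting $(*)$.

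Thus, for a suitable $\delta$ and $f_0=w_\delta/\int w_\delta$,
$$\|\ell_0-s_0\|<\inf\{\|\ell_0-\sigma\|:\sigma\in\bar K\text{ nondecreasing}\}. \tag{11}$$
Both sides are continuous in $\ell_0\in L^2$. We may therefore replace $\ell_0$ by a polynomial $\ell$ with $\ell'>0$, namely a Bernstein polynomial of $\ell_0$ plus a small positive multiple of $x$. Subtracting the same constant from $\ell$ and $s_0$ gives $\langle\ell,1\rangle=0$.

Taking $\sigma=0$ in (11) shows that $q=\langle s_0,\ell\rangle>0$. Put $\sigma_0=s_0/q$. A nondecreasing $\sigma\in\bar K$ satisfying (10) would have $\|\ell-q\sigma\|\le\|\ell-s_0\|$, contrary to (11). ∎

**Theorem 4.3.** *Let $v$ satisfy (A1), and suppose $K=S(k,r;T,n)$ is not of type (a), (b) or (c). There are strict polynomial data and a reservation utility for which $R>P>-\infty$. Moreover, every feasible point of (2) with profit sufficiently close to $R$ has an interior action.*

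*Proof.* Take $f_0,\ell,\sigma_0$ from Lemma 4.2.

**Step 1. The cheapest incentives have a nonmonotone limit.** Define
$$C_\tau=\inf\{Q_\tau(\sigma):\sigma\in K,\ \tau\sigma\text{ is a contract},\ \langle\sigma,\ell\rangle\ge1\}.$$
By (4), $\limsup_{\tau\to0}C_\tau\le\gamma\|\sigma_0\|^2$. Choose a sequence $\tau\to0$ and admissible $\sigma_\tau$ such that $C_\tau$ and $Q_\tau(\sigma_\tau)$ have a common limit $C$.

By (9), the $\sigma_\tau$ are uniformly integrable. By Lemma 4.1, we may assume that they converge almost everywhere and in $L^1$ to some $\sigma_*\in\bar K$. All limits below are along this sequence. We have $\langle\sigma_*,\ell\rangle\ge1$, and Fatou's lemma gives
$$0<\gamma\|\sigma_*\|^2\le C\le\gamma\|\sigma_0\|^2.$$
By Lemma 4.2, $\sigma_*$ is not nondecreasing.

We also need a bound for weaker incentives. Put $\xi=2x/\langle x,\ell\rangle$, and choose $C_1$ with $Q_\tau(\xi)\le C_1$ for small $\tau$. Then $C_\tau\le C_1$, and every contract $\tau\sigma\in K$ satisfies
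$$Q_\tau(\sigma)\ge C_\tau-C_1\big(1-\langle\sigma,\ell\rangle\big)_+. \tag{12}$$
This is immediate unless $t=1-\langle\sigma,\ell\rangle$ lies in $(0,1)$. In that case $(1-t)\sigma+t\xi$ belongs to $K$, because $k\ge1$, and its inner product with $\ell$ is $1+t^2$. Convexity of $Q_\tau$ gives (12).

**Step 2. The distribution.** Since $\sigma_*$ is not nondecreasing, there is a nonnegative $\Psi\in C_c^\infty(0,1)$ with $\int\sigma_*\Psi'\,dx>0$. Its Bernstein polynomials converge to it in $C^1$. So we may instead take $\Psi$ to be a polynomial that vanishes at $0$ and $1$ and is positive in between.

Put $\psi=-\Psi'/f_0$, and scale $\Psi$ down so that $|\psi'|<\ell'$. Define $\varepsilon>0$ by $\langle\sigma_*,\psi\rangle=-3\varepsilon$. The functions $\ell\pm\psi$ are strictly increasing with mean zero, so $b=\min_\pm\langle x,\ell\pm\psi\rangle>0$. Put
$$L_0=\max\{1,\ (1+C/\gamma_0)\|\psi\|_\infty\},$$
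choose $M$ with $Mb>C_1L_0$, and set
$$\omega(x,a)=M\big[a\ell(x)+a(1-a)\psi(x)\big].$$
Then $\omega_a=M[\ell+(1-2a)\psi]$ and $\int_0^x\omega_{aa}f_0=2M\Psi(x)$, so (B1) and (B2) hold. Also $B'\ge Mb$, and hence $B(1)>C$.

**Step 3. An upper bound for $P$.** Let $\kappa$ satisfy (B3) and $\kappa'\ge M$. We claim that, uniformly in $V_0$, every feasible point $(\tau\sigma,a)$ of (1) satisfies
$$G\le B(1)-C+o(1). \tag{13}$$
If $Q\ge C$, this follows from (6). Suppose $Q<C$. If $a>0$, compare $a$ with the action $0$ in (7) and divide by $Ma$. This gives
$$\langle\sigma,\ell+(1-a)\psi\rangle\ge1-O(\tau).$$
By (9), $|\langle\sigma,\psi\rangle|\le L_0$. So (12) yields
$$Q\ge C-C_1L_0(1-a)-o(1).$$
For $a=0$ this inequality is trivial. Since $B(a)\le B(1)-Mb(1-a)$, formula (6) again gives (13).

**Step 4. A lower bound for $R$.** Put $\theta=(1+\varepsilon)/(1+2\varepsilon)<1$. Choose $a_*\in(\frac56,1)$ so close to $1$ that
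$$B(a_*)-\theta C>B(1)-C. \tag{14}$$
Note that $\langle\sigma_*,\omega_a(\cdot,a_*)\rangle>M(1+2\varepsilon)$. Set
$$\kappa(a)=M\Big(a+\frac{\varepsilon a^2}4+\frac{a^p}{\sqrt p}\Big),$$
with the integer $p\ge2$ so large that
$$\kappa'(a_*)\le M(1+\varepsilon),\qquad \kappa'(1)>\|\omega_a\|_\infty\big(1+2B(1)/\gamma_0\big). \tag{15}$$

By (8), $V_a(\tau\theta\sigma_\tau,a_*)>0$ for small $\tau$, whereas $V_a(0,a_*)<0$. Hence $V_a(\tau t\sigma_\tau,a_*)=0$ for some $t\in(0,\theta)$. Define $V_0=V(\tau t\sigma_\tau,a_*)$, so that this point is feasible for (2). By convexity, $Q_\tau(t\sigma_\tau)\le\theta Q_\tau(\sigma_\tau)$. Thus (6) gives
$$G\ge B(a_*)-\theta C-o(1).$$
With (13) and (14), this proves $R>P$ and $R>W_0$ for small $\tau$. Since $V_0\to0$, a constant contract with action $0$ is feasible for (1), so $P>-\infty$.

**Step 5. The endpoints.** Consider a feasible point of (2) with $G>0$. By (6), $a\ne0$ and $Q\le2B(1)$. If $a=1$, then (8), (9) and (15) give $V_a<0$ for small $\tau$, contrary to feasibility. Hence the action is interior. ∎

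Theorems 3.2 and 4.3 together give the classification.

**Corollary 4.4.** *Fix $v$ satisfying (A1). On $S(k,r;T,n)$, the equality $P=R$ holds for all $V_0$ and all data satisfying (A2) and (A3) if and only if the class is of type (a), (b) or (c).*

**Remark 3.** If $n=0$, the value $R$ in Theorem 4.3 is attained for small $\tau$. Indeed, by (6), (9) and finite dimensionality, the feasible points with $G\ge0$ form a compact set with interior wages. No maximizer is incentive compatible, since $R>P$. By Remark 1, Theorem 3.3 therefore fails for prescribed nodes, even at a globally optimal KKT point.

**Example 1.** The density need not be concentrated. Let $K=S(1,0;\{\frac12\},0)$, the class in Examples 2 and 3 of [8], and let $f_0=1$. The nodal values $y$ of the orthogonal projection of $x^4$ onto $K$ satisfy
$$\frac1{12}\begin{pmatrix}2&1&0\\1&4&1\\0&1&2\end{pmatrix}y=\frac1{960}\begin{pmatrix}1\\62\\129\end{pmatrix},\qquad\text{so}\quad y=\Big(\frac1{80},-\frac1{80},\frac{13}{16}\Big)^T.$$
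Let $\ell$ be $x^4+x/40$ minus its mean. Then $\ell'>0$, but the projection of $\ell$ has slope $-\frac1{40}$ on $[0,\frac12]$. If $\sigma_0$ is the multiple of this projection with $\langle\sigma_0,\ell\rangle=1$, it is the only solution of (10) in $\bar K=K$. The proof of Theorem 4.3 thus gives counterexamples with densities arbitrarily close to the uniform one.

### 4.3. The size of the error for prescribed nodes

Take $V_0=0$. Then $W_0$ is the profit from paying the reservation wage for the lowest action, and $P\ge W_0$. Let $W_1$ be the first-best value, that is, the supremum of $U$ subject only to $V\ge V_0$.

**Theorem 4.5.** *Let $v$ satisfy (A1), let $K=S(1,0;T,0)$ with $T\ne\emptyset$, and let $\varepsilon\in(0,1)$. There are strict polynomial data with $W_1>W_0$ such that*
$$R-W_0\ge(1-\varepsilon)(W_1-W_0),\qquad P-W_0\le\varepsilon(W_1-W_0).$$
*The bound for $R$ is achieved by a feasible point with an interior action.*

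*Proof.* Let the nodes be $0=x_1<\dots<x_{m+1}=1$, where $m\ge2$. Fix $\rho\in(0,\frac1{12})$.

**Step 1. Two increasing functions that nearly cancel on $K$.** Put $y=x_2/2$ and $y'=(\rho x_2+x_3)/(1+\rho)$. Every $\sigma\in K$ satisfies
$$\sigma(x_3)-\rho\sigma(0)=(1+\rho)\sigma(y')-2\rho\sigma(y). \tag{16}$$
For small $\delta$, let the probability measure $\nu$ put mass $\delta$ at each of $0$ and $x_3$, and mass $\delta^2$ at each $x_i$ with $i\ge4$. Divide the remaining mass equally between $y$ and $y'$. Choose continuous nondecreasing functions $\ell,\psi$ with
$$\ell=0\text{ on }[0,y'],\quad \ell=1/\delta\text{ on }[x_3,1],\qquad\psi(0)=-\rho/\delta,\quad\psi=0\text{ on }[y,1].$$
Define $N(g)=\max\{\operatorname{Cov}_\nu(\sigma,g):\sigma\in K,\ \operatorname{Var}_\nu\sigma\le1\}$.

If $\sigma$ has mean zero and variance at most one, then $|\sigma(y)|,|\sigma(y')|\le2$ and $|\sigma(x_i)|\le1/\delta$ for $i\ge4$. By (16),
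$$\operatorname{Cov}_\nu(\sigma,\ell+\psi)=\sigma(x_3)-\rho\sigma(0)+\delta\sum_{i\ge4}\sigma(x_i)\le m+6.$$
On the other hand, the member of $K$ with nodal values $1,-1,\rho,\dots,\rho$ vanishes at $y$ and $y'$. Its variance is $O(\delta)$, and its covariance with $\ell$ is $\rho+O(\delta)$. Thus $N(\ell)\to\infty$ as $\delta\to0$. Also,
$$\operatorname{Cov}_\nu(x,\ell)\to x_3-\frac{y+y'}2\ge\frac{x_3}4,\qquad\operatorname{Cov}_\nu(x,\psi)\to\rho\,\frac{y+y'}2<\rho x_3.$$
We may therefore fix $\delta$ so that
$$N(\ell+\psi)<\rho N(\ell),\qquad\operatorname{Cov}_\nu(x,\psi)<4\rho\operatorname{Cov}_\nu(x,\ell). \tag{17}$$

A member of $K$ is determined by its values on the support of $\nu$. So the variance is positive definite on $K$ modulo constants. It follows that (17) persists under small uniform changes of $\ell,\psi$ and small weak changes of $\nu$. Replace $\ell,\psi$ by polynomials with positive derivatives, replace $\nu$ by a positive polynomial density $f_0$, and subtract the means of $\ell$ and $\psi$. For a mean-zero function $g$, the number $N(g)$ is now the norm of its projection onto $K$.

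**Step 2. The data.** Put $b=\langle x,\ell\rangle>0$, and define $\kappa_0>0$ by $\gamma\kappa_0^2=\rho bN(\ell)^2$. For a large integer $p$, set
$$h(a)=1-(1-a)^p,\qquad\omega=a\ell+h(a)\psi,\qquad\kappa=\kappa_0(a+a^2/2).$$
Conditions (B1)–(B3) hold, because $h'\ge0$, and both $h''$ and $\int_0^x\psi f_0$ are negative on $(0,1)$. By (17),
$$ab\le B(a)\le(a+4\rho)b.$$
We choose $p$ first and then take $\tau$ small.

**Step 3. The relaxed program.** Let $\sigma_1$ be the multiple of the projection of $\ell$ with $\langle\sigma_1,\ell\rangle=3\kappa_0$. It has mean zero, and $\gamma\|\sigma_1\|^2=9\rho b$. Put $a_*=1-\rho$. For large $p$,
$$\langle\sigma_1,\omega_a(\cdot,a_*)\rangle>2\kappa_0\ge\kappa'(a_*).$$
Consider $s_t=\tau t\sigma_1+10\rho b\tau^2$ for $t\in[0,1]$. By (4), $V(s_t,a_*)\ge(\rho b-o(1))\tau^2>0$, uniformly in $t$. By (8), $V_a(s_t,a_*)$ is negative at $t=0$ and positive at $t=1$. So some $(s_t,a_*)$ is feasible for (2). Since $E_{a_*}s_t=10\rho b\tau^2+O(\tau^3)$, for small $\tau$ we get
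$$R-W_0\ge(1-12\rho)b\tau^2. \tag{18}$$

**Step 4. The bilevel program.** Let $(\tau\sigma,a)$ be feasible for (1), with $G>0$. For small $\tau$, (6) gives $Q\le2b$. By (9) and finite dimensionality, $\|\sigma\|_\infty$ is bounded independently of $p$ and $\tau$. Hence (4) gives $\gamma\|\sigma\|^2\le2b+o(1)$.

Suppose $a\ge\rho$. The left sides of (7) and (8) are nonnegative. Adding $1-a$ times (8) to (7), we obtain
$$\langle\sigma,\ell+\psi\rangle+(p-1)(1-a)^p\langle\sigma,\psi\rangle\ \ge\ \kappa(a)+(1-a)\kappa'(a)-O(\tau)\ \ge\ \kappa_0-O(\tau).$$
For $p$ large and then $\tau$ small, this gives $\langle\sigma,\ell+\psi\rangle\ge\kappa_0/2$. By (17),
$$\gamma\|\sigma\|^2\ge\frac{\gamma\kappa_0^2}{4\rho^2N(\ell)^2}=\frac b{4\rho}>3b,$$
a contradiction. Therefore $a<\rho$, and (6) yields
$$P-W_0\le5\rho b\tau^2. \tag{19}$$

Finally, (6) gives $R\le W_1\le W_0+(1+4\rho)b\tau^2$. Together with (18) and (19), this proves the theorem once $\rho$ is small enough. ∎

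**Remark 4.** The data in Theorem 4.5 depend on the mesh. The theorem concerns ratios, and the absolute gains in the construction are small. We do not claim that one fixed problem fails on all fine meshes.

## 5. Conclusions

Under (A1)–(A3), we have proved the following.

1. MLRC and CDFC justify FOA on a spline class exactly when it is the class of affine functions, a class of step functions, or a class of continuous piecewise linear functions with all nodes free.
2. For continuous piecewise linear contracts on any prescribed mesh with at least two pieces, the single-level program can overstate the attainable gain by an arbitrarily large factor.
3. If the nodes of a continuous piecewise linear contract are variables, every KKT point with interior wages and action is incentive compatible.

A solution of the program in [8] should therefore be checked for negative slopes. If there are none, it is incentive compatible. Otherwise, the construction in Theorem 3.2 gives an incentive compatible contract with no more pieces and strictly higher profit, on possibly different nodes.
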